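\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\app}{\refstepcounter{section}\section*{Appendix \thesection}}

\title{Sharp rates for the Kullback-Leibler divergence between the Bayesian and residual approaches to estimating Bayesian networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In this paper, we determine how much information is lost when $m$ exogenous variables are regressed out of a Gaussian Bayesian network instead of being modelled as random effects. Kasza and Solomon argued that, for a fixed graph, the Kullback-Leibler divergence between the two posterior distributions vanishes as the sample size $n$ grows. We allow every dimension to grow, and the graph to be unknown. For any given graph with $p$ vertices and $s$ edges, correct or not, the divergence tends to zero if and only if $m(p+s)/n\to0$, and its mean is then asymptotic to $m(p+s)/(2n)$. When the posteriors range over all directed acyclic graphs and the true graph has at most $s$ edges, the mean divergence is $O\{m(p+s\log n)/n\}$. For $s\ge p$, and $n$ in an explicit range, its worst case has the exact order $(ms/n)\sqrt{\log n\,\log(p^2/s)}$. No known ordering, faithfulness, degree bound or minimum edge strength is assumed.
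\end{abstract}

\section{Introduction}

Score-based estimation of Gaussian Bayesian networks usually relies on the BGe metric of Geiger and Heckerman \cite{GH}, which is designed for independent samples. Kasza, Glonek and Solomon \cite{KGS} adapted it in two ways to data affected by exogenous variables. Their Bayesian approach integrates the exogenous effects against a normal prior, and their residual approach projects the effects away. Kasza and Solomon \cite{KS} compared the resulting posteriors, and their main theorem states that the Kullback-Leibler divergence between them tends to zero with increasing sample size. That theorem holds the graph and the numbers of variables fixed, and gives no rate. It also leaves open whether the two metrics lead to similar conclusions about the graph. We know of no later result on these questions, and they are the subject of this paper.

The comparison turns out to be a problem of case deletion, for which the Kullback-Leibler divergence is a classical diagnostic, \cite{JG}. In models of fixed dimension such diagnostics are known to measure an effective number of parameters; see Watanabe \cite{Wat} and Plummer \cite{Plu}. Our leading term for a given graph is the one this theory suggests, and what we add is a uniform error bound and an exact threshold. For a learnt graph the closest idea is Tibshirani's \cite{Tib} search degrees of freedom, whose formula for orthogonal regression already contains the square root of the selection penalty. High-dimensional theory for posteriors on directed graphs concerns the convergence of one posterior to the truth, and commonly assumes a known ordering, \cite{CKG,LLL}, or a minimum edge strength, \cite{ZC}. Here we need the distance between two posteriors, and the worst case comes from edges at the limit of detection.

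Section \ref{sec:scores} recalls the two approaches and sets out our assumptions. Section \ref{sec:main} states the results, first for a given graph and then for a learnt one. Section \ref{sec:ex} contains examples, and the longer proofs are in the appendices.

\section{Score metrics and posterior distributions}\label{sec:scores}

Let $G$ be a directed acyclic graph on $X_1,\ldots,X_p$ with $|G|$ edges, in which $X_i$ has parent set $P_i$ of size $k_i$. The $n\times p$ data matrix $\X$ has columns $x_i$. The exogenous variables form an $n\times m$ matrix $Q$ of rank $m$, where $1\le m<n$, and we put $N=n-m$. The model and priors of \cite{KGS,KS} are
\begin{gather}
x_i\mid x_{P_i},\gamma_i,\psi_i,b_i\sim\cN(x_{P_i}\gamma_i+Qb_i,\psi_iI),\qquad b_i\mid\psi_i\sim\cN(0,\psi_iV),\label{model}\\
\gamma_i\mid\psi_i\sim\cN(0,\tau^{-1}\psi_iI),\qquad \psi_i\sim\text{Inverse Gamma}\Bigl(\frac{\delta+k_i}2,\frac\tau2\Bigr),\label{prior}
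\end{gather}
independently over $i$, with $\tau,\delta>0$ and $V$ positive definite. We write $\theta$ for the graph together with all the $(\gamma_i,\psi_i)$, and $\Sigma=\Sigma_\theta$ for the covariance matrix that $\theta$ determines.

Suppose first that there are $j$ independent samples and no exogenous variables, and let $w$ and $U$ hold the samples of $X_i$ and of its parents. The posterior is then
\begin{equation}\label{post}
\begin{gathered}
\gamma_i\mid\psi_i\sim\cN\{\mu,\psi_i(\tau I+U^TU)^{-1}\},\quad \psi_i\sim\text{Inverse Gamma}\Bigl(\frac{\delta+j+k_i}2,\beta\Bigr),\\
2\beta=\tau+\min_\gamma\{\|w-U\gamma\|^2+\tau\|\gamma\|^2\},
\end{gathered}
\end{equation}
where $\mu$ attains the minimum.

The Bayesian approach integrates out $b_i$, so that the errors have precision matrix $\psi_i^{-1}H_V$, with $H_V=(I+QVQ^T)^{-1}$. The residual approach applies \eqref{post} to $Y=P^T\X$, where the $N$ columns of $P$ are orthonormal and $P^TQ=0$. We call the two posteriors $f_B$ and $f_R$. For a given graph $G$, chosen without reference to the data, the divergence studied in \cite{KS} is
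\[
D_G=\int\log\frac{f_B(\Sigma\mid\X,G)}{f_R(\Sigma\mid\X,G)}\,f_B(d\Sigma\mid\X,G).
\]
When the graph is learnt, each approach averages over all directed acyclic graphs, with weights proportional to its own score metric. We write $\bar D$ for the divergence, in the same direction, between the two averaged posteriors of $\Sigma$.

\subsection*{Assumptions on the data and the graph prior}

We suppose that the data come from \eqref{model} for some true graph and fixed values of $(\gamma_i,\psi_i)$, with covariance matrix $\Sigma_0$. Equivalently,
\begin{equation}\label{sampling}
\operatorname{vec}(\X)\sim\cN\{0,\Sigma_0\otimes(I+QVQ^T)\}.
\end{equation}
Fix $\kappa\ge5$. Let $\cS_\kappa$ be the set of covariance matrices whose diagonal entries are at most $\kappa$ and whose eigenvalues are at least $1/\kappa$. The largest eigenvalue may grow with $p$. Let $\cS_\kappa(s)$ consist of those members of $\cS_\kappa$ that are represented by some graph with at most $s$ edges.

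A learnt graph is given prior probability proportional to $\rho^{|G|}$, where
\begin{equation}\label{rho}
n^{-\kappa}\le\rho\le\min(1,\kappa n^{1/2}p^{-3/2}).
\end{equation}
This includes the sparsity prior $\rho=1/p$ whenever $p\le n$, and the uniform prior whenever $p\le n^{1/3}$. Throughout, $c,C,c_0,n_0$ and the constants implied by $O(\cdot)$ are positive and depend only on $\kappa,\tau,\delta$. The values of $c$ and $C$ may change from line to line.

\section{Divergence between the approaches}\label{sec:main}

We first show that the residual approach discards exactly $m$ independent observations. That each metric is a BGe metric for transformed data was noted in \cite{KGS}; the point here is that the two transformations can be nested.

\begin{lemma}\label{lem:reduce}
Let $Z=\{V+(Q^TQ)^{-1}\}^{-1/2}(Q^TQ)^{-1}Q^T\X$, and let $W$ be the $n\times p$ matrix with $Y$ above $Z$. Whether the graph is given or learnt, $f_B$ is the posterior obtained by treating the rows of $W$ as independent $\cN(0,\Sigma)$ samples, and $f_R$ is the posterior from the first $N$ rows. The divergence is the same for $\theta$ as for $\Sigma$. Under \eqref{sampling} the rows of $W$ are independent $\cN(0,\Sigma_0)$, so the distributions of $D_G$ and $\bar D$ do not depend on $Q$ or $V$.
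\end{lemma}

\begin{proof}
Put $O=(Q^TQ)^{-1}$. Woodbury's identity gives
\[
H_V=I-Q\{O-O(V+O)^{-1}O\}Q^T=PP^T+QO(V+O)^{-1}OQ^T.
\]
Hence $\X^TH_V\X=W^TW$, and the likelihood of the Bayesian approach agrees with that of $W$ up to a factor free of $\theta$. The ratio $f_B/f_R$ is proportional to the likelihood of $Z$, which depends on $\theta$ only through $\Sigma$, so marginalising to $\Sigma$ preserves the divergence. Finally, with $\Omega=I+QVQ^T$ we have $P^T\Omega P=I$, $P^T\Omega QO=0$ and $OQ^T\Omega QO=V+O$.
\end{proof}

The first theorem replaces the limit in \cite{KS} by a leading term and a necessary and sufficient condition.

\begin{theorem}\label{thm:given}
Let $\Sigma_0\in\cS_\kappa$, and let $G$ be any directed acyclic graph, whether or not it represents $\Sigma_0$. Put $k_{\max}=\max_ik_i$.
\begin{enumerate}
\item[(a)] If $n\ge n_0$ and $m+k_{\max}\le n/4$, then
\[
\E D_G=\frac{m(p+|G|)}{2n}\Bigl\{1+O\Bigl(\sqrt{\frac{m+k_{\max}}n}\Bigr)\Bigr\}.
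\]
\item[(b)] Let $n\to\infty$, with $p,m,G,Q,V$ and $\Sigma_0\in\cS_\kappa$ varying arbitrarily. Then $D_G\to0$ in probability if and only if $m(p+|G|)/n\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendices \ref{app:formula} and \ref{app:given}.
\end{proof}

Our main result concerns the learnt graph, where the answer has a different order.

\begin{theorem}\label{thm:learnt}
Let $n\ge n_0$, $m\le n/2$ and $p\le c_0n$, and assume \eqref{rho}.
\begin{enumerate}
\item[(a)] For every $s\ge0$ and every $\Sigma_0\in\cS_\kappa(s)$,
\[
\E\bar D\le C\,\frac{m(p+s\log n)}n.
\]
\item[(b)] If $p\le s\le p(p-1)/2$ and $ms(\log n)^{3/2}\le c_0n\sqrt{\log(p^2/s)}$, then
\[
c\,\frac{ms}n\sqrt{\log n\,\log\frac{p^2}s}\ \le\ \sup_{\Sigma_0\in\cS_\kappa(s)}\E\bar D\ \le\ C\,\frac{ms}n\sqrt{\log n\,\log\frac{p^2}s}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:upper} for the upper bounds and Appendix \ref{app:lower} for the lower bound.
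\end{proof}

This theorem compares the score metrics themselves. By Lemma \ref{lem:reduce} and Pinsker's inequality, the probabilities that they assign to any set of graphs differ by at most $(\bar D/2)^{1/2}$. So when $m(p+s\log n)=o(n)$ they agree asymptotically about every edge, path and equivalence class at once, even if neither identifies the true graph.

The two logarithms in (b) have separate origins. A coefficient is at the limit of detection when it lies about $\sqrt{\log n}$ standard errors from zero. If many proxies can stand in for the corresponding parent, the posterior favours the luckiest, whose advantage is of order $\sqrt{\log(p^2/s)}$ standard errors. The cost per edge is the product of the two.

\section{Examples}\label{sec:ex}

\subsection{Example 1}

Let $m$ be fixed. By Theorem \ref{thm:given}, the divergence for the empty graph vanishes exactly when $p=o(n)$, and that for a complete graph exactly when $p=o(\sqrt n)$. For fixed $p\ge3$, every given graph has mean divergence of order $1/n$, whereas the worst case for a learnt graph is of order $\sqrt{\log n}/n$. For a sparse network with $s=p=\lfloor n^a\rfloor$ and $0<a<1$, the mean divergence is of order $p/n$ when the graph is given. When it is learnt, the worst case is of order $p\log n/n$, so the logarithm in Theorem \ref{thm:learnt}(a) cannot be removed.

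\subsection{Example 2}

The theorem in \cite{KS} is stated without a sampling model, and its proof assumes only centred and scaled data. Some further condition is needed. Take $p=m=V=1$ and $x_1=Q$, with $Q$ centred and $Q^TQ=n-1$. Then $Y=0$ and $Z^2\to1$. In the notation of Appendix \ref{app:formula}, $\beta_R/\beta_B\to\tau/(1+\tau)$, so $t_3$, and hence $D_G$, tends to infinity.

For fixed $p$, $m$ and $V$, a mild deterministic condition suffices. Suppose that the least eigenvalue of $Y^TY/n$ stays above some $a>0$, and that the estimated effects $(Q^TQ)^{-1}Q^T\X$ stay bounded. Then $Z$ is bounded and $2\beta_R\ge an(1+\|\mu_R\|^2)$. It follows that $\|M\|$ and $\|g\|^2/\beta_R$ are of order at most $1/n$, and by \eqref{decomp} so is $D_G$. This recovers the conclusion of \cite{KS}, with a rate, without normality or a correctly specified $V$.

\section{Conclusion}

For a given graph, the residual approach costs about $m/(2n)$ in divergence for each parameter, whatever the design and the covariance of the random effects. Learning the graph multiplies the worst-case cost by a factor of order $\sqrt{\log n\,\log(p^2/s)}$. We have not identified the constant in this factor, or the exact order outside the range of Theorem \ref{thm:learnt}(b). Both theorems take $V$ to be correctly specified, so they measure the residual approach against the Bayesian analysis that one would ideally perform.

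\appendix

\app\label{app:formula}

Here we rearrange the formula in Appendix B of \cite{KS} into nonnegative terms. Both posteriors factorise over vertices, so $D_G=\sum_iD_i$. Fix $i$, and put $k=k_i$ and $\nu=\delta+n+k$. Let $y,z$ be the $i$th columns of $Y,Z$, and let $Y_P,Z_P$ be the parent columns. Subscripts $B$ and $R$ distinguish the two versions of \eqref{post}. Define
\begin{gather*}
A=\tau I+Y_P^TY_P,\qquad B=A+Z_P^TZ_P,\qquad M=Z_PA^{-1}Z_P^T,\\
H=M(I+M)^{-1}=Z_PB^{-1}Z_P^T,\qquad g=(I+M)^{-1/2}(z-Z_P\mu_R),
\end{gather*}
with $M=H=0$ if $k=0$. The least squares updating formulae are
\[
\mu_B-\mu_R=A^{-1}Z_P^T(I+M)^{-1/2}g,\qquad 2\beta_B=2\beta_R+\|g\|^2.
\]
Write $\phi(x)=x-1-\log x$. Adding the divergence between the inverse gamma distributions to the mean divergence between the conditional normal distributions gives $2D_i=t_1+t_2+t_3+t_4$, where
\begin{equation}\label{decomp}
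\begin{aligned}
t_1&=\log|I+M|-\tr H,& t_2&=\frac{\nu\,g^THg}{2\beta_B},\\
t_3&=(\nu-m)\,\phi\Bigl\{\frac{\nu\beta_R}{(\nu-m)\beta_B}\Bigr\},\quad& t_4&=\int_{(\nu-m)/2}^{\nu/2}(2x-\nu+m)\Bigl\{(\log\Gamma)''(x)-\frac1x\Bigr\}dx.
\end{aligned}
\end{equation}
Considering eigenvalues in $t_1$, and using $1/(2x^2)\le(\log\Gamma)''(x)-1/x\le1/x^2$ in $t_4$, we obtain
\begin{equation}\label{t14}
\tfrac12\tr H^2\le t_1\le\tfrac12\tr M^2,\qquad \frac{m^2}{2\nu^2}\le t_4\le\frac{m^2}{(\nu-m)^2}.
\end{equation}

\app\label{app:given}

Here we prove Theorem \ref{thm:given}. Matrix norms are operator norms unless marked $F$ for Frobenius. We write $O_*(a)$ for a random variable whose $L^r$ norm is at most $C_ra$ for each fixed $r$, once $n\ge n_0(r)$. Only finitely many $r$ are needed. We use three standard facts.
\begin{enumerate}
\item[(F1)] The singular values of a $j\times k$ standard normal matrix, $k\le j$, lie within $\sqrt k+t$ of $\sqrt j$ with probability at least $1-2e^{-t^2/2}$, \cite[Theorem II.13]{DS}.
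\item[(F2)] For $2\le k\le j$, the reciprocal of its least singular value exceeds $te\sqrt j/(j-k+1)$ with probability at most $t^{-(j-k+1)}$, \cite[Appendix A]{HMT}. The case $k=1$ is handled by adding a column.
\item[(F3)] The $L^r$ norm of a quadratic polynomial in normal variables is at most $C_r$ times its $L^2$ norm, \cite[Theorem 5.10]{Jan}.
\end{enumerate}

\paragraph{Part (a).}
Fix a vertex and put $\eta=\sqrt{(m+k)/n}$. After standardising the parent columns, (F1) and (F2) give
\[
\|A^{-1}\|=O_*(1/n),\qquad \|M\|=O_*(\eta^2),\qquad \tr M=O_*(mk/n).
\]
By \eqref{t14}, $t_1+t_4=O_*\{\eta^2m(k+1)/n\}$.

Let $\gamma^*$ and $\psi^*$ be the coefficients and residual variance of the regression of $X_i$ on its parents under $\Sigma_0$. The eigenvalue condition gives $1+\|\gamma^*\|^2\le\kappa\psi^*$. If $U$ denotes the parent columns of $W$, the $i$th column is $U\gamma^*$ plus an independent $\cN(0,\psi^*I)$ vector. This is true whether or not $G$ is correct. By \eqref{post}, $\sigma=2\beta_R/\psi^*$ lies between a $\chi^2_{N-k}$ variable and a $\chi^2_N$ variable plus $\kappa\tau$. Therefore
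\[
\sigma=\nu-m+O_*(\sqrt n+k),\qquad 1/\sigma=O_*(1/n).
\]

Put $h=g/\sqrt{\psi^*}$ and $F=\sqrt\tau(I+M)^{-1/2}Z_PA^{-1}$. Substituting $\mu_R=A^{-1}Y_P^Ty$ shows that
\[
h\mid U\sim\cN\bigl(\sqrt{\tau/\psi^*}\,F\gamma^*,\ I-FF^T\bigr),\qquad \|F\|^2\le\tau\|A^{-1}\|\,\|H\|=O_*(1/n).
\]
The formulae for the mean and variance of a quadratic form, together with (F3), now give
\begin{align*}
\|h\|^2&=m+O_*(\sqrt m),& \E(\|h\|^2-m)^2&=2m+O(m/n),\\
h^THh&=O_*(mk/n),& \E h^THh&=\E\tr H+O(mk/n^2).
\end{align*}
Since the rows of $U$ are exchangeable,
\begin{equation}\label{lev}
\E\tr H=m\E H_{11}=\frac mn\E\tr(B^{-1}U^TU).
\end{equation}
The last trace is $k-\tau\tr B^{-1}=k+O_*(k/n)$. Also $\nu/(\sigma+\|h\|^2)=1+O_*(\eta)$. Hence $t_2=\nu h^THh/(\sigma+\|h\|^2)$ is $O_*(mk/n)$ and has mean $(mk/n)\{1+O(\eta)\}$.

Finally, $t_3=(\nu-m)\phi(1+x)$, where
\[
x=\frac{m\sigma/(\nu-m)-\|h\|^2}{\sigma+\|h\|^2}=\frac{m-\|h\|^2+O_*\{\eta\sqrt{m(k+1)}\}}n.
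\]
We have $x=O_*(\eta^2)$ and $(1+x)^{-1}\le1+\|h\|^2/\sigma=O_*(1)$. As $|\phi(1+x)-x^2/2|\le|x|^3\max\{1,(1+x)^{-1}\}$,
\[
t_3=\frac{(\|h\|^2-m)^2}{2n}+O_*\Bigl\{\frac{\eta m(k+1)}n\Bigr\}.
\]
Thus $2\E D_i=\{m(k+1)/n\}\{1+O(\eta)\}$, and summing over $i$ proves (a). By Minkowski's inequality we have also shown that
\begin{equation}\label{second}
D_G=O_*\{m(p+|G|)/n\}.
\end{equation}

\paragraph{Part (b).}
If $m(p+|G|)/n\to0$, then $(m+k_{\max})/n\to0$ and (a) applies. Otherwise, pass to a subsequence on which $m(p+|G|)/n$ is bounded away from zero. Choose $c_1\le1/8$ so that the relative error in (a) is at most $1/2$ when $m+k_{\max}\le2c_1n$. For each large $n$ one of three cases occurs.

If $m,k_{\max}\le c_1n$, then (a), \eqref{second} and the Paley-Zygmund inequality give $\Prob(D_G\ge\E D_G/2)\ge c$. If $m>c_1n$, then $t_4\ge c$ at any vertex without parents, by \eqref{t14}.

If some vertex has more than $c_1n$ parents, apply (F1) to $\lfloor c_1n\rfloor$ of them. By interlacing, with probability at least $1/2$ the matrix $U^TU$ has at least $\lfloor c_1n\rfloor$ eigenvalues exceeding $n/(4\kappa)$. The identity \eqref{lev} holds for all $k$ and $m$, so $\E H_{11}\ge c$. Since $0\le H_{11}\le1$ and $t_1\ge H_{11}^2/2$, we get $\Prob(t_1\ge c)\ge c$.

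All terms in \eqref{decomp} are nonnegative, so $D_G$ does not tend to zero in probability.\qed

\app\label{app:upper}

Here we prove the upper bounds in Theorem \ref{thm:learnt}, whose standing assumptions apply from now on. Let $\pi^G$ be the prior \eqref{prior} for the graph $G$, and let $\pi=\sum_G\rho^{|G|}\pi^G$ be the unnormalised prior of $\theta$. Let $\ell_j(\theta)$ be the log likelihood ratio of $\Sigma_\theta$ to $\Sigma_0$ for the first $j$ rows of $W$, and let $\pi_j\propto e^{\ell_j}\pi$ be the posterior. Thus $f_B=\pi_n$ and $f_R=\pi_N$. Integrals are written $\pi_j(f)$. Put
\begin{gather*}
K(\theta)=-\E\ell_1(\theta),\qquad K_G=\min_{\theta\in G}K(\theta),\\
L=\log(\sqrt n/\rho),\qquad \Phi(G)=L|G|+\tfrac12\sum_ik_i\log k_i,
\end{gather*}
where $\theta\in G$ means that $\theta$ has graph $G$, and $0\log0=0$. By \eqref{rho}, $\frac12\log n\le L\le C\log n$ and $e^{-2L/3}\le C/p$. Hence $L|G|\le\Phi(G)\le2L|G|$, and for any constant $C'$,
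\begin{equation}\label{sum}
\sum_Ge^{(C'-2L/3)|G|}\le(1+e^{C'-2L/3})^{p^2}\le e^{Cp}.
\end{equation}

For $j\in\{N,n\}$, let $S_j$ be the matrix of second moments of the first $j$ rows, and define
\[
\xi_j=\|\Sigma_0^{-1/2}S_j\Sigma_0^{-1/2}-I\|,\qquad \cA_j=\{\xi_j\le0.01\}.
\]
By (F1), $\xi_j=O_*(\sqrt{p/n})$, and $\Prob(\cA_j^c)\le2e^{-cn}$ if $c_0$ is small. The first lemma is a version of Schwarz's approximation \cite{Sch} that is uniform over graphs.

\begin{lemma}\label{lem:bic}
Let $f=-tK$ with $n/50\le t\le n$, or let $f=\ell_j$ on the event $\cA_j$. For every $G$,
\[
\log\{\rho^{|G|}\pi^G(e^f)\}=\max_{\theta\in G}f(\theta)-\frac p2\log n-\Phi(G)+O(p+|G|).
\]
\end{lemma}

\begin{proof}
Take $S=\Sigma_0$ in the first case, and $S=S_j$, $t=j$ in the second, so that $S\in\cS_{2\kappa}$. Up to a factor free of $\theta$, $e^f$ is the product over vertices of $\psi^{-t/2}\exp\{-tv(\gamma)/(2\psi)\}$, where $v(\gamma)$ is the variance of $X_i-\gamma^TX_{P_i}$ under $S$. Let $\hat\gamma$ minimise $v$, and put $\hat\psi=v(\hat\gamma)\in[1/(2\kappa),2\kappa]$. The factor for vertex $i$ has maximum $(e\hat\psi)^{-t/2}$. With $k=k_i$ and $a=(\delta+k)/2$, its prior mean is
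\[
\frac{\tau^{k/2}}{|\tau I+tS_{P_iP_i}|^{1/2}}\,\frac{(\tau/2)^a}{\Gamma(a)}\,\frac{\Gamma(a+t/2)}{\beta^{a+t/2}},\qquad 2\beta=\tau+\min_\gamma\{tv(\gamma)+\tau\|\gamma\|^2\}.
\]
The determinant is $n^ke^{O(k)}$, by Hadamard's inequality and the eigenvalue bound. Since $1+\|\hat\gamma\|^2\le2\kappa\hat\psi$, we have $t\hat\psi\le2\beta\le(t+2\kappa\tau)\hat\psi$. As $a=O(t)$, it follows that $\beta^{a+t/2}=(t\hat\psi/2)^{a+t/2}e^{O(1)}$. Stirling's formula gives
\[
\Gamma(a)=k^{k/2}e^{O(k+1)},\qquad \Gamma(a+t/2)=(t/2)^{a+t/2}n^{-1/2}e^{-t/2+O(k+1)}.
\]
The prior mean is therefore $(e\hat\psi)^{-t/2}n^{-(k+1)/2}k^{-k/2}e^{O(k+1)}$. Now multiply over the vertices.
\end{proof}

The next lemma bounds the random part of the likelihood. As in van de Geer and B\"uhlmann \cite{GB}, we use the true innovations in an ordering adapted to the candidate graph.

\begin{lemma}\label{lem:fluct}
For $j\in\{N,n\}$ there are random variables $T_G\in[0,jp\xi_j^2]$ such that
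\[
|\ell_j+jK|\le\sqrt{2jKT_G}+2\xi_jjK\quad\text{for all }\theta\in G,
\]
and $\E(e^{0.45T_G};\cA_j)\le e^{C(p+|G|)}$.
\end{lemma}

\begin{proof}
We write the proof for $j=n$, with $\xi=\xi_n$. Number the vertices in a topological order of $G$, and let $\Sigma_0=\Lambda\Lambda^T$ be the Cholesky factorisation. The columns $e_1,\ldots,e_p$ of $W\Lambda^{-T}$ are independent standard normal vectors. The matrix $\Xi=(e_i^Te_l/n)_{i,l}-I$ has norm $\xi$.

Let $\Gamma_\theta$ be the matrix whose $i$th row holds $\gamma_i$ in the positions $P_i$, and put $I+\Delta=\operatorname{diag}(\psi_i^{-1/2})(I-\Gamma_\theta)\Lambda$. This matrix is lower triangular. Call its diagonal entries $a_i>0$, and let $v_i\in\mathbb R^{i-1}$ be the part of row $i$ before the diagonal. Then $v_i$ lies in a subspace $\mathcal V_i$ that is the same for all $\theta\in G$, namely the span of the initial segments of rows $P_i\cup\{i\}$ of $\Lambda$. Its dimension is at most $k_i+1$. With $u_i=\frac12(a_i-1)^2+\phi(a_i)$, direct calculation gives
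\[
K=\sum_i\bigl(\tfrac12\|v_i\|^2+u_i\bigr),\qquad \ell_n+nK=-n\tr(\Delta\Xi)-\frac n2\tr(\Delta\Xi\Delta^T).
\]
The last term is at most $\xi nK$ in absolute value, because $\|\Delta\|_F^2\le2K$.

We have $|a_i-1|\le\sqrt{u_i}+u_i$. Indeed, $u_i\ge(a_i-1)^2$ when $a_i\le1$, while for $a_i>1$ we have $a_i-1=\log a_i+\phi(a_i)$ and $u_i\ge(\log a_i)^2$. Let $r_i$ be the projection of $(\Xi_{li})_{l<i}$ onto $\mathcal V_i$, and define
\[
T_G=n\sum_i\bigl(\|r_i\|^2+\tfrac12\Xi_{ii}^2\bigr)\le np\xi^2.
\]
The Cauchy-Schwarz inequality gives $n|\tr(\Delta\Xi)|\le\sqrt{2nKT_G}+\xi nK$, which proves the first claim.

Let $B_i$ be the squared length of the projection of $e_i/\|e_i\|$ onto the subspace $(e_1,\ldots,e_{i-1})\mathcal V_i$ of $\mathbb R^n$. Then $\|r_i\|^2\le(1+\xi)^2B_i$, so on $\cA_n$,
\[
T_G\le\sum_i\bigl(1.03\,nB_i+\tfrac n2\Xi_{ii}^2\,1\{|\Xi_{ii}|\le0.01\}\bigr).
\]
Given $e_1,\ldots,e_{i-1}$, the two parts of the $i$th summand are independent, since they depend on the direction and the length of $e_i$ respectively. The variable $\|e_i\|^2B_i$ is chi-squared on at most $k_i+1$ degrees of freedom, and its mean given the direction is $nB_i$. By Jensen's inequality, $e^{0.47nB_i}$ has conditional mean at most $0.06^{-(k_i+1)/2}$. Chernoff's bound gives $\Prob(|\Xi_{ii}|\ge x)\le2\exp(-0.49nx^2/2)$ for $x\le0.01$, so the exponential of $0.45$ times the second part has bounded mean. Successive conditioning completes the proof.
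\end{proof}

We combine these lemmas by taking fractional powers of a sum over models, a device used by Walker \cite{Wal} and Zhang \cite{Zha}.

\begin{lemma}\label{lem:mom}
Let $\Sigma_0\in\cS_\kappa(s)$, $j\in\{N,n\}$ and $\cU=jK+T_G+L|G|$. Then $\E\pi_j(\cU^2)\le C(p+sL)^2$, and for all data,
\begin{equation}\label{crude}
\pi_j(\cU^2)\le n^C(1+\xi_j)^4.
\end{equation}
\end{lemma}

\begin{proof}
Since $\|\Sigma_0\|\le\kappa p$ and $|\Sigma_0|\ge\kappa^{-p}$,
\[
0\le2K\le\sum_i\{\kappa p(1+\|\gamma_i\|^2)/\psi_i+\psi_i+\log\kappa\}.
\]
In \eqref{post} we have $\tau(1+\|\mu\|^2)\le2\beta\le\tau+n\kappa(1+\xi_j)$. Given any graph, the posterior second moments of $(1+\|\gamma_i\|^2)/\psi_i$ and $\psi_i$ are therefore at most $Cn^2(1+\xi_j)^2$. Together with $T_G\le np\xi_j^2$, this proves \eqref{crude}. By the Cauchy-Schwarz inequality, $\cA_j^c$ contributes $O(1)$ to $\E\pi_j(\cU^2)$.

On $\cA_j$, Lemma \ref{lem:fluct} and the inequality $\sqrt{2jKT_G}\le0.9jK+T_G/1.8$ give
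\[
\ell_j+0.04\,\cU\le-0.04jK+0.6T_G+0.04L|G|.
\]
Lemma \ref{lem:bic} for the true graph, on which $\max\ell_j\ge0$, gives $\pi(e^{\ell_j})\ge n^{-p/2}e^{-C(p+sL)}$. Applying the same lemma to every graph with $f=-0.04jK$, we obtain
\[
\pi_j(e^{0.04\,\cU})\le e^{C(p+sL)}\sum_Ge^{0.6T_G+(C-0.96L)|G|}.
\]
Raise this to the power $3/4$, using Jensen's inequality on the left and subadditivity on the right. Lemma \ref{lem:fluct} and \eqref{sum} then give $\E\{\pi_j(e^{0.03\,\cU});\cA_j\}\le e^{C(p+sL)}$. Integrating the resulting tail bound for $\cU$ proves the lemma.
\end{proof}

The last lemma reduces the divergence to the amount by which a posterior draw overfits the data. Define
\[
\omega=\E\pi_n(\ell_n+nK),\qquad R=m^2\,\E\{\pi_n(K^2)+\pi_N(K^2)\}.
\]

\begin{lemma}\label{lem:comp}
We have $\E\bar D\le m\omega/n+m\E\pi_N(K)$, and
\[
c\,\frac{m\omega}n-CR\le\E\bar D\le\frac{2m\omega}n+\frac R2.
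\]
\end{lemma}

\begin{proof}
Put $\ell=\ell_n-\ell_N$ and $u=\log(d\pi_n/d\pi_N)=\ell-\log\pi_N(e^\ell)$. The sum of the divergences in the two directions is
\[
J=\pi_N\{u(e^u-1)\}=\pi_n(\ell)-\pi_N(\ell)\ge\bar D.
\]
Both terms are integrable, by \eqref{post}. Exchangeability of the rows gives $\E\pi_n(\ell)=(m/n)\E\pi_n(\ell_n)$, and independence gives $\E\pi_N(\ell)=-m\E\pi_N(K)$. Hence
\[
\E J=\frac{m\omega}n+m\E\{\pi_N(K)-\pi_n(K)\},
\]
which proves the first claim. Since $(e^u-1)^2/(e^u+1)\le u(e^u-1)/2$, the Cauchy-Schwarz inequality gives
\[
\{\pi_n(K)-\pi_N(K)\}^2\le\tfrac12J\{\pi_n(K^2)+\pi_N(K^2)\}.
\]
Therefore
\begin{equation}\label{J}
|\E J-m\omega/n|\le(R\,\E J/2)^{1/2}\le\E J/2+R/4,
\end{equation}
and the upper bound follows. For the lower bound it suffices, by \eqref{J}, to show that $\E J\le C\E\bar D+CR$.

We have $\bar D=\pi_N(ue^u-e^u+1)$, and for all real $u$,
\[
u(e^u-1)\le C(ue^u-e^u+1)+(-u-2)_+.
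\]
To see this, note that the ratio of $u(e^u-1)$ to $ue^u-e^u+1$ is bounded on $[-2,\infty)$, while for $u<-2$ the former is at most $|u|$ and the latter exceeds $1/2$. Also $\log\pi_N(e^\ell)\le1+\pi_N(e^\ell1\{\ell>1\})$. It follows that
\[
J\le C\bar D+\pi_N\{\chi(\ell)\},\qquad \chi(x)=(-x-1)_++e^x1\{x>1\}.
\]
As $\ell$ is independent of $\pi_N$, it remains to show that $\E\chi(\ell)\le C(mK)^2$ for each fixed $\theta$.

Let $a_1,\ldots,a_p$ be the eigenvalues of $\Sigma_\theta^{-1}\Sigma_0$. Then $2K=\sum\phi(a_i)$ and $\ell=-mK-\frac12\sum(a_i-1)(V_i-m)$, with independent $\chi^2_m$ variables $V_i$. If $mK$ is below a small absolute constant, then all $|a_i-1|\le1/4$ and $\sum(a_i-1)^2\le CK$. In this case $\E\ell^8\le C(mK)^4$ by (F3), and
\[
\E e^{2\ell}=\prod_i\Bigl\{1+\frac{(a_i-1)^2}{2a_i-1}\Bigr\}^{m/2}\le C.
\]
The bound follows from $\chi(x)\le x^4(1+e^x)$ and the Cauchy-Schwarz inequality. For larger $mK$, the identities $\E e^\ell=1$ and $\E\ell=-mK$ give $\E\chi(\ell)\le2+mK\le C(mK)^2$.
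\end{proof}

\paragraph{Proof of Theorem \ref{thm:learnt}(a).}
From now on $\xi$, $\cA$, $T_G$ and $\cU$ refer to $j=n$. Lemma \ref{lem:fluct} gives $|\ell_n+nK|\le(1+2\xi)\,\cU$. By Lemma \ref{lem:mom}, both $\omega$ and $n\E\pi_N(K)$ are at most $C(p+sL)$. Now apply the first claim of Lemma \ref{lem:comp}.\qed

\paragraph{Proof of the upper bound in Theorem \ref{thm:learnt}(b).}
Put $\lambda=\log(p^2/s)$, so that $\log2\le\lambda\le2L$, and put $\zeta=1+msL^2/n$. The hypothesis gives
\begin{equation}\label{alpha}
\zeta\le\alpha\sqrt{L\lambda},
\end{equation}
where $\alpha\le1/2$ can be made as small as we wish by the choice of $c_0$ and $n_0$. No constant below depends on $\alpha$. Since $p\le s$, Lemma \ref{lem:mom} and (F1) give
\begin{equation}\label{errors}
\E\pi_n\{(nK)^2\}\le C(sL)^2,\quad \E\pi_n(|G|)\le Cs,\quad R\le C\frac{ms}n\zeta,\quad L(\E\xi^2)^{1/2}\le C\zeta.
\end{equation}
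Let $\Upsilon=\sum_G\exp\{0.45T_G-(C+\lambda)|G|\}$, with $C$ as in Lemma \ref{lem:fluct}. Then
\[
\E(\Upsilon;\cA)\le e^{Cp}(1+s/p^2)^{p^2}\le e^{Cs}.
\]
For every graph, $0.45T_G\le(C+\lambda)|G|+\log(1+\Upsilon)$. Jensen's inequality on $\cA$, and \eqref{crude} on its complement, give $\E\pi_n(T_G)\le Cs\lambda$. By Lemma \ref{lem:fluct} and \eqref{errors},
\[
\omega\le\{2\E\pi_n(nK)\,\E\pi_n(T_G)\}^{1/2}+Cs\zeta\le Cs\sqrt{L\lambda}.
\]
Lemma \ref{lem:comp} completes the proof.\qed

\app\label{app:lower}

Here we prove the lower bound in Theorem \ref{thm:learnt}(b). By Lemma \ref{lem:comp}, \eqref{alpha} and \eqref{errors}, it is enough to find $\Sigma_0\in\cS_\kappa(s)$ for which $\omega\ge cs\sqrt{L\lambda}$. Since $\pi_n(e^{-\ell_n-nK})=\pi(e^{-nK})/\pi(e^{\ell_n})$, Jensen's inequality gives
\begin{equation}\label{jensen}
\pi_n(\ell_n+nK)\ge\log\pi(e^{\ell_n})-\log\pi(e^{-nK}).
\end{equation}
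We construct a network for which many graphs are tied in the second, deterministic, term. In the first term we may then select the graph most favoured by the noise.

\paragraph{Step 1: blocks.}
Let $q$ be an integer with $2\le q\le\max(2,p/\sqrt s-7)$, to be chosen at the end. All variables denoted by $e$ are independent standard normal. If $q=2$, a \emph{block} consists of $U_1=e_1$ and $U_2=e_2$, and its \emph{signal} is $F=U_1+U_2$. If $q\ge3$, a block consists of the $q+7$ variables
\[
U_j=e_0+e_j\quad(1\le j\le q),\qquad U_j'=e_0+2e_j'\quad(1\le j\le7),
\]
and its signal is $F=(\sqrt2/7)\sum_jU_j'$. In both cases the covariance matrix of the block has eigenvalues at least $1$ and diagonal entries at most $5$, and $\var F\le4$. For any set $S$ of variables in the block and any further variable $X$ in it,
\begin{equation}\label{drop}
\var(F\mid S)-\var(F\mid S,X)\le1,\quad\text{with equality if }S=\emptyset\text{ and }X=U_j.
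\end{equation}
This is clear for $q=2$. For $q\ge3$, let $v=\var(e_0\mid S)\le1$, and let $r\le7$ be the number of the $U_j'$ outside $S$. The left side is $(2/49)(rv)^2/(v+1)\le1$ if $X=U_j$, and $(2/49)(rv+4)^2/(v+4)\le242/245$ if $X=U_j'$.

\paragraph{Step 2: the network.}
Put
\[
b=\lceil s/(4p)\rceil,\qquad p'=\lceil p/20\rceil,\qquad L'=L+\tfrac12\log b,\qquad \epsilon^2=2L'/n.
\]
Then $b\le s/p$, $s/80\le bp'\le s/2$ and $L\le L'\le2L$. Take $b$ independent blocks, whose variables we call the \emph{core}, and now let $F$ be the sum of their signals. Add $p'$ \emph{leaves} $X_l=\epsilon F+e_l$, with new noise variables $e_l$. Make all remaining vertices independent standard normal, and call them \emph{spare}.

If $q=2$, this uses $2b+p'\le p$ vertices and $2bp'\le s$ edges, because $p\ge3$ and $b\le\lceil(p-1)/8\rceil$. If $q\ge3$, then $p\ge p^2/s\ge100$, and the core has at most $\sqrt s\le p/10$ vertices. Complete graphs on the blocks use at most $b(q+7)^2/2\le p/2$ edges, and the leaves need $7bp'\le s/2$. So in either case $s$ edges suffice.

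By \eqref{alpha}, $bp'\epsilon^2\le2sL/n\le C\alpha$. The leaves are obtained by applying a matrix within $(2bp'\epsilon^2)^{1/2}$ of the identity to the vector of core variables, leaf noises and spare variables. The covariance matrix of that vector has eigenvalues at least $1$. Also $\var X_l\le1+4b\epsilon^2$. For small $\alpha$, we conclude that $\Sigma_0\in\cS_5(s)$.

\paragraph{Step 3: the value of an edge.}
For any graph,
\[
2K_G=\sum_i\log\var(X_i\mid X_{P_i})-\log|\Sigma_0|.
\]
Deleting an edge therefore increases $nK_G$ by $-(n/2)\log(1-\varrho^2)$, where $\varrho$ is the partial correlation of its endpoints given the set $S$ of other parents of its head. If one endpoint is spare, $\varrho=0$. If one endpoint is a leaf and the other is $X$, then, in either orientation,
\[
\varrho^2\le\epsilon^2\{\var(F\mid S)-\var(F\mid S,X)\},
\]
because the conditional variance of the leaf is $1+\epsilon^2\var(F\mid S)$.

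Suppose that $S$ contains $j$ leaves, and let $v\le4b$ be the variance of $F$ given the core variables in $S$. Then $\var(F\mid S)=v/(1+j\epsilon^2v)$, which is an increasing, 1-Lipschitz function of $v$. If $X$ is in the core, \eqref{drop} and the independence of the blocks give $\varrho^2\le\epsilon^2$. If $X$ is another leaf, then $\varrho^2\le(4b\epsilon^2)^2$.

Call an edge \emph{idle} if it joins two leaves or meets a spare vertex. We have $b^2\le s$, and $-\log(1-x)\le x+x^2$ for $0\le x\le1/2$. Hence deleting an edge between the core and a leaf increases $nK_G$ by at most $L'+C\zeta$, and deleting an idle edge increases it by at most $C\zeta$.

\paragraph{Step 4: the deterministic term.}
Put $\Psi(G)=nK_G+\Phi(G)$. Let $G_1$ minimise $\Psi$ among graphs all of whose edges lie within the core, and put $\Psi_1=\Psi(G_1)$. We do not need to identify $G_1$.

Given any $G$, let $G'$ retain only the edges within the core. Let $z(G)$ be the number of idle edges, and let $y_i$ be the number of core--leaf edges with head $i$. The function $x\log x$ is superadditive on the nonnegative integers, and $y\log y\ge y\log b-b$. Therefore
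\[
\Phi(G)\ge\Phi(G')+L'\sum_iy_i+Lz(G)-s.
\]
Deleting edges one at a time and using Step 3, we find that
\begin{equation}\label{psi}
\Psi(G)\ge\Psi_1+Lz(G)-C\zeta|G|-s.
\end{equation}
Applied to the true graph, this shows that $\Psi_1\le C_1sL/3$ for a constant $C_1$. In particular $|G_1|\le C_1s$.

By Lemma \ref{lem:bic}, $\pi(e^{-nK})\le n^{-p/2}e^{Cp}\sum_Ge^{-\Psi(G)+C|G|}$. If $|G|>C_1s$, then $\Psi(G)\ge L|G|\ge\Psi_1+2L|G|/3$. By \eqref{sum}, such graphs contribute at most $e^{-\Psi_1+Cp}$ to the sum.

For the other graphs we use \eqref{psi}. There are at most $2pb(q+7)\le9sq$ possible directed edges that are not idle. The number of sets of at most $C_1s$ of them is at most $q^{C_1s}(1+1/q)^{9sq}\le e^{Cs\log q}$. The sum of $e^{-Lz}$ over all sets of idle edges is at most $(1+e^{-L})^{p^2}\le e^{Cp}$. Altogether,
\begin{equation}\label{det}
\log\pi(e^{-nK})\le-\frac p2\log n-\Psi_1+Cs(\log q+\zeta).
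\end{equation}

\paragraph{Step 5: the random term.}
Within norms and inner products, a variable now stands for the vector of its $n$ samples in $W$. Write $U_{aj}$ for the variable $U_j$ of block $a$. For each leaf $l$ and block $a$, let $j(l,a)$ maximise $\langle e_l,U_{aj}\rangle$ over $j\le q$. Form the acyclic graph $\hat G$ by adding to $G_1$ the $bp'$ edges $U_{a,j(l,a)}\to X_l$. Let $\theta^*$ minimise $K$ on $\hat G$, so that its parameters are those of the regressions under $\Sigma_0$.

The residual of leaf $l$ under $\theta^*$ is $e_l+\epsilon d_l$, where
\[
d_l=F-c_*\sum_aU_{a,j(l,a)},
\]
with $c_*=1$ if $q=2$ and $c_*=1/\sqrt2$ otherwise. By the equality in \eqref{drop}, every fixed choice of indices gives $d_l$ the variance $v_*=\var F-b$. The residual variance is thus $\psi^*=1+\epsilon^2v_*\le2$, compared with $\var X_l=\psi^*+b\epsilon^2\le1+4b\epsilon^2$. Hence
\[
nK_{G_1}-nK_{\hat G}=\frac{np'}2\log\frac{\psi^*+b\epsilon^2}{\psi^*}\ge bp'L'(1-4b\epsilon^2)\ge bp'L'-Cs\zeta.
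\]
Since $\Phi(\hat G)=\Phi(G_1)+bp'L'$, we have $\Psi(\hat G)\le\Psi_1+Cs\zeta$. Keep only $\hat G$ in $\pi(e^{\ell_n})$ and apply Lemma \ref{lem:bic}. With \eqref{jensen} and \eqref{det}, this gives, on $\cA$,
\begin{equation}\label{onA}
\pi_n(\ell_n+nK)\ge(\ell_n+nK)(\theta^*)-Cs(\log q+\zeta).
\end{equation}
By Lemma \ref{lem:fluct}, \eqref{crude} and $nK(\theta^*)\le CsL$, both random terms in \eqref{onA} are at most $n^C(1+\xi)^3$ in absolute value. So $\cA^c$ contributes $O(1)$ to their means.

The quantity $(\ell_n+nK)(\theta^*)$ is a sum of one term for each vertex and one term from the true density. Apart from the leaf terms, these involve nonrandom parameters and have mean zero. The term for leaf $l$ is
\[
-\frac1{2\psi^*}\bigl\{(\|e_l\|^2-n)+2\epsilon\langle e_l,d_l\rangle+\epsilon^2(\|d_l\|^2-nv_*)\bigr\}.
\]
Whatever indices are selected, $\|d_l\|^2-nv_*\le4bn\xi$. The inner products of $e_l$ with $F$, and with the common variable $e_0$ of any block, have mean zero. Given $e_l$, its inner products with $e_1,\ldots,e_q$ of any block are independent $\cN(0,\|e_l\|^2)$. The mean of the maximum of $q\ge2$ independent standard normal variables is at least $c\sqrt{\log q}$, so
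\[
-\E\langle e_l,d_l\rangle\ge cb\sqrt{n\log q}.
\]
By \eqref{errors}, each leaf term has mean at least $cb\sqrt{L\log q}-Cb\zeta$. Summing over the leaves and using \eqref{onA}, we obtain constants $c_2,C_2$ such that
\[
\omega\ge c_2s\sqrt{L\log q}-C_2s(\log q+\zeta).
\]

Finally, let $q$ be the largest integer allowed in Step 1 for which $\log q\le\{c_2/(2C_2)\}^2L$. Such an integer exists for $n\ge n_0$. Since $p/\sqrt s=e^{\lambda/2}$ and $\lambda\le2L$, it satisfies $\log q\ge c\lambda$. Hence $\omega\ge cs\sqrt{L\lambda}-C_2s\zeta$, and taking $\alpha$ small in \eqref{alpha} completes the proof.\qed

\end{document}
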